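\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LD}{L_{\mathcal{D}}}

\title{On Private Gradient Descent with Heavy-tailed Data:\\
A Short Proof without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Wang, Xiao, Devadas and Xu (2020) on Differentially Private Stochastic Convex Optimization (DP-SCO) with heavy-tailed data. The result says that, under a second moment bound on each gradient coordinate, their noisy gradient descent has excess population risk $\tilde O(\frac{d^2}{n\epsilon^2})$ in the strongly convex case and $\tilde O(\frac{d^{2/3}}{(n\epsilon^2)^{1/3}})$ in the convex case, \textit{with high probability}. The difficulty is that all iterations use the same $n$ samples. The original proof treats this by uniform convergence, a step that was later found to give $d^3$ in place of $d^2$. We replace that step by one application of Jensen's inequality, which compares the algorithm with a run on a random half of the data. A single descent inequality then gives both bounds. This establishes the originally stated rates for the original algorithm and parameters, under fewer assumptions.
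\end{abstract}

\section{Introduction}
Differential privacy \citep{dwork06} is usually obtained by adding noise in proportion to the largest influence of one sample. When gradients are heavy-tailed, this influence is unbounded. \citet{wang20} began the study of DP-SCO in this setting. Their main method (their Algorithm~4) softly truncates each coordinate of each sample gradient, averages over the whole dataset, adds Gaussian noise and takes a projected step. Their main result is the analysis of this method, stated as Theorem~7 for strongly convex risks and Theorem~8 for convex risks.

Since the iterates depend on the data, a concentration bound at a fixed point does not apply to them. The original proof therefore bounds the gradient error at all points at once, by quoting a lemma of \citet{holland19}. That lemma rests on a PAC-Bayesian inequality, a Lipschitz estimate for the smoothed estimator, and a covering of the constraint set. This route has two further costs. It needs every sample loss to be smooth, whereas the theorems assume this only of the population risk. Also, \citet[Section~1.1]{kamath22} report that, with the truncation level of the algorithm, it yields $d^3$ instead of $d^2$ in both bounds. This leads to our question: {\bf can the stated bounds be proved for this very algorithm, by an argument about as short as if each iteration had fresh data?}

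We show that they can. The proof has three steps.
\begin{enumerate}
\item We first show that an exponential moment bound for one fresh sample carries over to the reused dataset, whenever the data are accessed through sums with Gaussian noise (Lemma~\ref{lem:holdout}). The proof is a variance identity followed by Jensen's inequality. This is the new ingredient.
\item We then bound the gradient error along the trajectory by the usual Chernoff argument (Lemma~\ref{lem:grad}). No covering, PAC-Bayesian bound or continuity of the estimator is involved.
\item Finally, we obtain both risk bounds from one deterministic recursion (Lemma~\ref{lem:descent}). It replaces the co-coercivity estimates, the argument that the projection is never active, and the first-passage analysis of the original proof. As a result, the minimizer may lie on the boundary of the constraint set.
\end{enumerate}
All proofs are in Appendix~\ref{app}. The risk bounds use no outside result, and the privacy claim uses only the standard accounting for Gaussian noise (Fact~\ref{fact}).

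\section{Related Work}
Later work on heavy-tailed DP-SCO mostly handles the reuse of data in one of three ways. The first is a union bound over the constraint set, as in the convex case of \citet{kamath22} and in \citet{zhao24}. The second gives each iteration its own batch, as in \citet{hu21} and the strongly convex case of \citet{kamath22}. This leads to short proofs, but for a different algorithm; \citet{hu21} name the dependence of the iterates on the data as their reason for splitting. The third reduces the problem to regularized empirical risk minimization by localization \citep{asi24,lowy26}, assuming moment bounds on the Lipschitz constants of the sample losses. Several of these algorithms have better rates than the one studied here, and we claim no new rate for the problem. However, we know of no earlier complete proof of the $d^2$ bounds for the algorithm of \citet{wang20}. Both \citet{kamath22} and \citet{zhao24} quote its guarantee with $d^3$.

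The work closest to our method is in adaptive data analysis. The principle that privacy prevents overfitting is due to \citet{dwork15}. It was applied to gradients along a trajectory by \citet{zhou20}, and to clipping bias by \citet{lowy26}. \citet{feldman18} proved bounds in expectation that depend on the variance of the queries. \citet{shenfeld23} proved variance-dependent bounds with high probability for the plain Gaussian mechanism, through posterior distributions and a new stability notion with its own composition theorem. Thus the phenomenon behind Lemma~\ref{lem:holdout} is known. What we contribute is the inequality and its proof, which we have not seen elsewhere. The idea of comparing a noisy algorithm with its run on a random subset appears in \citet{negrea19}, and \citet{steinke20} use a random half of a larger sample.

The optimization part follows standard ideas. Comparing a gradient step with a point on the segment to the minimizer is from \citet{nesterov13}, the weights $2/(t+1)$ are those of the Frank--Wolfe analysis \citep{jaggi13}, and inexact gradients are treated in a similar way by \citet{schmidt11}.

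\section{Preliminaries}
Norms are Euclidean, logarithms are natural, and all functions are measurable. Unless stated otherwise, $O(\cdot)$ hides only absolute constants.

\begin{definition}[Differential Privacy \citep{dwork06,bun16}]
Call two datasets $D,D'\in\mathcal X^n$ neighbors if they agree in all but one position. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all neighbors and all events $E$. It is $\rho$-zCDP if, for all neighbors and all $k>1$, the R\'enyi divergence of order $k$ between $\mathcal A(D)$ and $\mathcal A(D')$ is at most $k\rho$.
\end{definition}

\begin{fact}[\citealp{bun16}]\label{fact}
If $\|f(D)-f(D')\|\le b$ for all neighbors, then $f(D)+\mathcal N(0,\sigma^2I)$ is $\frac{b^2}{2\sigma^2}$-zCDP. The zCDP parameters add under adaptive composition and are preserved by post-processing. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
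\end{fact}

\begin{definition}[DP-SCO]
The input is a dataset $D=(x_1,\dots,x_n)$ drawn i.i.d.\ from $\mathcal D$, a loss $\ell$, and a closed convex set $\W\subseteq\R^d$. The population risk is $\LD(w)=\E_{x\sim\mathcal D}\,\ell(w,x)$. The task is to output privately a point $w\in\W$ whose \textit{excess population risk} $\LD(w)-\min_{\W}\LD$ is small.
\end{definition}

\begin{definition}
A function $f$ is $\beta$-smooth on $\W$ if $f(u)-f(w)-\langle\nabla f(w),u-w\rangle\le\frac\beta2\|u-w\|^2$ for all $u,w\in\W$. It is $\alpha$-strongly convex if the left side is always at least $\frac\alpha2\|u-w\|^2$.
\end{definition}

\begin{assumption}\label{ass:1}
Each $\ell(\cdot,x)$ is convex and differentiable. The risk $\LD$ is $\beta$-smooth on $\W$ and attains its minimum over $\W$ at a point $w^*$.
\end{assumption}

\begin{assumption}\label{ass:2}
A number $v>0$ is known such that $\E_x(\nabla_j\ell(w,x))^2\le v$ for all $w\in\W$ and $j\in[d]$.
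\end{assumption}

These are contained in Assumptions~1 and~4 of \citet{wang20}. Difference quotients of a convex function are monotone, so differentiation along a segment commutes with the expectation. We may therefore take $\nabla\LD(w)=\E_x\nabla\ell(w,x)$, and in particular $\|\nabla\LD(w)\|^2\le dv$.

\section{Holdout based bound}
In this section we consider any procedure that accesses the data through noisy sums. Write $y=(y_1,\dots,y_T)\in(\R^d)^T$ for a sequence of answers. Let $a_t(y,x)\in\R^d$ depend on $y$ only through $y_1,\dots,y_{t-1}$. The \textit{transcript} $Y=(Y_1,\dots,Y_T)$ is generated by
\begin{equation}\label{eq:transcript}
Y_t=\sum_{i=1}^n a_t(Y,x_i)+Z_t,\qquad Z_t\sim\mathcal N(0,\sigma^2I_d),
\end{equation}
where the $Z_t$ are independent of each other and of the data. Put
\[
a=(a_1,\dots,a_T)\in\R^{dT},\qquad q(y,x)=\|a(y,x)\|^2/\sigma^2 .
\]
Thus $q$ measures the total contribution of one sample against the noise.

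\begin{lemma}\label{lem:holdout}
Let $h$ be a real function such that $\E_{x\sim\mathcal D}\,e^{h(y,x)+q(y,x)}\le1$ for every fixed $y$. Then
\[
\E\exp\Big(\frac12\sum_{i=1}^n h(Y,x_i)\Big)\le1,
\]
where the expectation is over the data and the noise.
\end{lemma}

If $Y$ were independent of the data, this would hold without $q$ and without the factor $\frac12$. These two changes are the whole price of reusing the sample. To see where they come from, imagine running \eqref{eq:transcript} on a random half of the samples, each counted twice. The other half is then a true holdout set. On average over the choice of the half, the log-density of this run is that of the real run minus $\frac12\sum_iq(y,x_i)$. The split occurs only in the proof.

\section{Gradient descent based method}
We now recall the method of \citet{wang20}, which builds on the estimator of \citet{catoni17} and \citet{holland19}. Fix a failure parameter $\delta'\in(0,\frac12]$ and let $\lambda=\log\frac1{\delta'}$, so that $\lambda>\frac12$.

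\paragraph{Truncation}
Let $\phi(u)=u-u^3/6$ for $|u|\le\sqrt2$, and $\phi(u)=\frac{2\sqrt2}3\operatorname{sign}(u)$ otherwise. Then $|\phi(u)|\le\min\{|u|,\frac{2\sqrt2}3\}$ and $|\phi(u)-u|\le u^2/3$. For $|u|>\sqrt2$, the last bound follows from $|u|-\frac34\le u^2/3$.

\paragraph{Smoothing}
Let $\psi(z)=\E\,\phi((1+\eta)z)$ with $\eta\sim\mathcal N(0,1/\lambda)$. Since $\E(1+\eta)=1$ and $\E(1+\eta)^2\le3$,
\begin{equation}\label{eq:psi}
\psi(z)^2\le\min\{3z^2,\tfrac89\},\qquad |\psi(z)-z|\le z^2 .
\end{equation}
We use nothing else about $\psi$. On vectors it acts coordinatewise.

\begin{algorithm}[ht]
\caption{Algorithm 4 of \citet{wang20}}\label{alg}
\textbf{Input:} data $x_1,\dots,x_n$, a fixed $w^0\in\W$, privacy parameters $\epsilon,\delta\in(0,1)$, and $v,\beta,T,\delta'$.
\begin{algorithmic}[1]
\STATE Set $\rho=\big(\sqrt{\log\frac1\delta+\epsilon}-\sqrt{\log\frac1\delta}\big)^2$, \ $s=\sqrt{\frac{nv}{2\lambda}}$, \ $\sigma^2=\frac{8vdT}{9\lambda n\rho}$.
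\FOR{$t=1,\dots,T$}
\STATE $Y_t=\frac sn\sum_{i=1}^n\psi\big(\nabla\ell(w^{t-1},x_i)/s\big)+Z_t$, where $Z_t\sim\mathcal N(0,\sigma^2I_d)$.
\STATE $w^t=\mathcal P_\W(w^{t-1}-Y_t/\beta)$, where $\mathcal P_\W$ is the Euclidean projection.
\ENDFOR
\STATE Return $w^T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} differs from the original only in notation. There $\psi$ is expanded in closed form, $\rho$ is called $\tilde\epsilon$, and $\beta$ denotes both $\lambda$ and the smoothness constant. The choice of $\rho$ means that $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$. Hence $\rho<1$ and $1/\rho=O(\epsilon^{-2}\log\frac e\delta)$.

\begin{theorem}\label{thm:dp}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP.
\end{theorem}

The accuracy bounds are all expressed through the quantity
\[
A=\frac{vd^2\lambda}{n\rho}=O\Big(\frac{vd^2\log\frac e\delta\log\frac1{\delta'}}{n\epsilon^2}\Big).
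\]
Since $w^{t-1}$ is a function of $Y_1,\dots,Y_{t-1}$, the algorithm has the form \eqref{eq:transcript}. Lemma~\ref{lem:holdout} then controls the gradient error at the points that are actually visited.

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, with probability at least $1-T\delta'$,
\begin{equation}\label{eq:good}
\|Y_t-\nabla\LD(w^{t-1})\|\le\chi:=28\sqrt{TA}\qquad\text{for all }t\in[T].
\end{equation}
\end{lemma}

The rest is deterministic. Write $r_t=\LD(w^t)-\LD(w^*)$ and $R_t=\|w^t-w^*\|$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass:1} and on the event \eqref{eq:good}, for all $t\in[T]$ and $\theta\in[0,1]$,
\[
r_t\le(1-\theta)r_{t-1}+\frac{\beta\theta^2}2R_{t-1}^2+\frac{\chi^2}{2\beta}
\qquad\text{and}\qquad
R_t\le R_{t-1}+\frac{2\chi}\beta .
\]
\end{lemma}

The two parts of the main result correspond to two choices of $\theta$.

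\begin{theorem}[Strongly convex case]\label{thm:sc}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold, that $\LD$ is $\alpha$-strongly convex with $0<\alpha\le\beta$, and that $n\ge2$. Run Algorithm~\ref{alg} with $T=\lceil\frac{4\beta}\alpha\log n\rceil$. Then, with probability at least $1-T\delta'$,
\[
\LD(w^T)-\LD(w^*)\le O\Big(\frac{TA}\alpha\Big)
=O\Big(\frac{v\beta d^2\log n\log\frac e\delta\log\frac1{\delta'}}{\alpha^2n\epsilon^2}\Big).
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:dp} and~\ref{thm:sc} give Theorem~7 of \citet{wang20}. For $\delta\le\frac12$, the bound printed there is ours multiplied by $(\beta\Delta)^2\frac\beta\alpha\log n$, where $\Delta$ is the diameter of $\W$, and its failure probability is $2T\delta'$. Ours is thus stronger under the normalization $\beta\Delta=\Omega(1)$. Some such normalization is implicit in the printed bound. Indeed, multiplying $\ell,\alpha,\beta,\sqrt v$ by a small $c>0$ does not change the law of the iterates, so it multiplies the excess risk by $c$, but it multiplies that bound by $c^3$. Theorem~\ref{thm:sc} holds at every scale.
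\end{remark}

\begin{theorem}[Convex case]\label{thm:cvx}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $R>0$ satisfy $R\ge\|w^0-w^*\|$. For every $T\ge1$, with probability at least $1-T\delta'$,
\[
\LD(w^T)-\LD(w^*)\le O\Big(\frac{\beta R^2}T+\frac{T^2A}\beta\Big).
\]
For $T=\lceil(\beta^2R^2/A)^{1/3}\rceil$ the right side is $O\big((\beta R^4A)^{1/3}+A/\beta\big)$. If moreover $n\ge d^2\lambda/\rho$, then up to a factor depending only on $v,\beta,R$ it is at most
\[
\frac{d^{2/3}\big(\log\frac e\delta\log\frac1{\delta'}\big)^{1/3}}{(n\epsilon^2)^{1/3}} .
\]
\end{theorem}

\begin{remark}
Taking $R=\|w^0-w^*\|$ gives Theorem~8 of \citet{wang20}, with the same number of iterations $\tilde O\big((R\sqrt{n\rho}/d)^{2/3}\big)$, the same condition $n\ge\tilde\Omega(d^2/\epsilon^2)$, and the same failure probability. The bound there also suppresses $v$, $\beta$ and $R$. We do not need its Assumption~5, that $\W$ contains the ball of radius $2R$ around $w^*$. Neither of our risk bounds needs $\nabla\LD(w^*)=0$, a non-negative loss, or a bounded $\W$.
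\end{remark}

\section{Discussion}
We have shown that the noise which Algorithm~\ref{alg} adds for privacy already justifies its reuse of the data, so that its stated guarantees hold without uniform convergence. We have not revisited the sample-and-aggregate and smooth-sensitivity methods of \citet{wang20}, which are separate algorithms analyzed under other assumptions. Two questions remain. First, Lemma~\ref{lem:holdout} uses the fact that the Gaussian log-density is quadratic, and we do not know its best analogue for the noise used in pure differential privacy. Second, it would be useful to know whether the lemma can also shorten the analysis of the algorithms with optimal rates.

\begin{thebibliography}{99}
\small
\bibitem[Asi et~al.(2024)]{asi24}
Asi, H., Liu, D., and Tian, K. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789, 2024.

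\bibitem[Bun \& Steinke(2016)]{bun16}
Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Catoni \& Giulini(2017)]{catoni17}
Catoni, O. and Giulini, I. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

\bibitem[Dwork et~al.(2006)]{dwork06}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2015)]{dwork15}
Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem[Feldman \& Steinke(2018)]{feldman18}
Feldman, V. and Steinke, T. Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.

\bibitem[Holland(2019)]{holland19}
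Holland, M.~J. Robust descent using smoothed multiplicative noise. In \emph{AISTATS}, 2019. arXiv:1810.06207.

\bibitem[Hu et~al.(2021)]{hu21}
Hu, L., Ni, S., Xiao, H., and Wang, D. High dimensional differentially private stochastic optimization with heavy-tailed data. arXiv:2107.11136, 2021.

\bibitem[Jaggi(2013)]{jaggi13}
Jaggi, M. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Kamath et~al.(2022)]{kamath22}
Kamath, G., Liu, X., and Zhang, H. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. In \emph{ICML}, 2022. arXiv:2106.01336.

\bibitem[Lowy(2026)]{lowy26}
Lowy, A. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.

\bibitem[Negrea et~al.(2019)]{negrea19}
Negrea, J., Haghifam, M., Dziugaite, G.~K., Khisti, A., and Roy, D.~M. Information-theoretic generalization bounds for SGLD via data-dependent estimates. In \emph{NeurIPS}, 2019.

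\bibitem[Nesterov(2013)]{nesterov13}
Nesterov, Y. Gradient methods for minimizing composite functions. \emph{Mathematical Programming}, 140:125--161, 2013.

\bibitem[Schmidt et~al.(2011)]{schmidt11}
Schmidt, M., Le~Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{NeurIPS}, 2011.

\bibitem[Shenfeld \& Ligett(2023)]{shenfeld23}
Shenfeld, M. and Ligett, K. Generalization in the face of adaptivity: A Bayesian perspective. In \emph{NeurIPS}, 2023. arXiv:2106.10761.

\bibitem[Steinke \& Zakynthinou(2020)]{steinke20}
Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

\bibitem[Wang et~al.(2020)]{wang20}
Wang, D., Xiao, H., Devadas, S., and Xu, J. On differentially private stochastic convex optimization with heavy-tailed data. In \emph{ICML}, 2020. arXiv:2010.11082.

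\bibitem[Zhao et~al.(2024)]{zhao24}
Zhao, P., Wu, J., Liu, Z., Wang, C., Fan, R., and Li, Q. Differential private stochastic optimization with heavy-tailed data: Towards optimal rates. arXiv:2408.09891, 2024.

\bibitem[Zhou et~al.(2020)]{zhou20}
Zhou, Y., Chen, X., Hong, M., Wu, Z.~S., and Banerjee, A. Private stochastic non-convex optimization: Adaptive algorithms and tighter generalization bounds. arXiv preprint, 2020.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:holdout}}]
Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_{dT})$. For a given dataset and $S\subseteq[n]$, put
\[
p(y)=\gamma\Big(y-\sum_{i=1}^na(y,x_i)\Big),\qquad
p_S(y)=\gamma\Big(y-2\sum_{i\in S}a(y,x_i)\Big).
\]
Since $a_t$ depends only on earlier answers, $p$ is the density of $Y$ given the data. For the same reason $\int p_S(y)\,dy=1$: integrate over $y_T$, then over $y_{T-1}$, and so on.

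Fix $y$ and the data, and let $S$ be a uniformly random subset of $[n]$. The weights $2\cdot\mathbf 1\{i\in S\}$ are independent, with mean $1$ and variance $1$. Hence
\[
\E_S\Big\|y-2\sum_{i\in S}a(y,x_i)\Big\|^2=\Big\|y-\sum_{i}a(y,x_i)\Big\|^2+\sum_i\|a(y,x_i)\|^2 ,
\]
that is, $\E_S\log p_S(y)=\log p(y)-\frac12\sum_iq(y,x_i)$. Each $i$ lies outside $S$ with probability $\frac12$, so by Jensen's inequality
\begin{align*}
p(y)\,e^{\frac12\sum_ih(y,x_i)}
&=\exp\E_S\Big[\log p_S(y)+\sum_{i\notin S}(h+q)(y,x_i)\Big]\\
&\le\E_S\Big[p_S(y)\prod_{i\notin S}e^{(h+q)(y,x_i)}\Big].
\end{align*}
Integrate over $y$ and take the expectation over the data. The left side becomes the expectation in the lemma. On the right, use Tonelli's theorem to average first over the $x_i$ with $i\notin S$, keeping $S$ and $y$ fixed. These samples do not occur in $p_S$, and each contributes a factor of at most $1$. What remains is at most $\E\int p_S(y)\,dy=1$.
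\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:dp}}]
Given $w^{t-1}$, replacing one sample moves each coordinate of the mean of $Y_t$ by at most $\frac{4\sqrt2s}{3n}$, by \eqref{eq:psi}. The squared sensitivity is thus at most $\frac{32ds^2}{9n^2}=2\sigma^2\rho/T$. By Fact~\ref{fact}, each round is $\frac\rho T$-zCDP, so the algorithm is $\rho$-zCDP and hence $(\epsilon,\delta)$-DP.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:grad}}]
Let $w^{t-1}(y)\in\W$ be the iterate produced by the answers $y_1,\dots,y_{t-1}$. Put
\[
U_{tj}(y,x)=\psi\Big(\frac{\nabla_j\ell(w^{t-1}(y),x)}s\Big),\qquad
\mu_{tj}(y)=\frac{\nabla_j\LD(w^{t-1}(y))}s,\qquad
\nu=\frac v{s^2}=\frac{2\lambda}n .
\]
Algorithm~\ref{alg} is \eqref{eq:transcript} with $a=\frac snU$, so $q=\frac{9\rho}{16dT}\sum_{t,j}U_{tj}^2$. For every fixed $y$, \eqref{eq:psi}, Assumption~\ref{ass:2} and $\rho<1$ give
\[
|U_{tj}|\le1,\qquad|\E_xU_{tj}-\mu_{tj}|\le\nu,\qquad\E_xU_{tj}^2\le3\nu,\qquad q\le\tfrac12,\qquad\E_xq\le2\nu .
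\]
Fix $t$, $j$ and a sign, and let $z=\pm U_{tj}+q$. Since $z\le\frac32$, we have $e^z\le1+z+z^2\le1+z+2U_{tj}^2+q$. Therefore
\[
\E_xe^{z}\le1\pm\mu_{tj}+11\nu\le e^{\pm\mu_{tj}+11\nu},
\]
and Lemma~\ref{lem:holdout} applies to $h=\pm(U_{tj}-\mu_{tj})-11\nu$. The sampling error $\xi_t=Y_t-Z_t-\nabla\LD(w^{t-1})$ has coordinates $\xi_{tj}=\frac sn\sum_i(U_{tj}(Y,x_i)-\mu_{tj}(Y))$, so the lemma reads
\[
\E\exp\Big(\pm\frac n{2s}\,\xi_{tj}\Big)\le e^{11n\nu/2}=e^{11\lambda}.
\]
Apply Markov's inequality and a union bound over $j$ and the sign. With probability at least $1-\delta'/2$, every $|\xi_{tj}|$ is at most $\frac{2s}n(12\lambda+\log4d)$. As $\log4d\le2\sqrt d\le4\lambda\sqrt d$, this gives
\[
\|\xi_t\|^2\le d\cdot\frac{2v}{\lambda n}\cdot(16\lambda\sqrt d)^2\le512\,TA .
\]
For the noise, $\E e^{\|Z_t\|^2/(4\sigma^2)}=2^{d/2}$. So, except with probability $2^{d/2}e^{-3d\lambda}\le\delta'/2$, we have $\|Z_t\|^2\le12d\lambda\sigma^2\le22\,TA$. Since $\sqrt{512}+\sqrt{22}<28$, a union bound over $t$ proves \eqref{eq:good}.
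\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:descent}}]
Write $w=w^{t-1}$ and $w^+=w^t$, and let $u\in\W$. Smoothness and convexity give the first line below, and the optimality condition of the projection gives the second:
\begin{align*}
\LD(w^+)-\LD(u)&\le\langle\nabla\LD(w),w^+-u\rangle+\tfrac\beta2\|w^+-w\|^2,\\
\langle Y_t,w^+-u\rangle&\le\beta\langle w-w^+,w^+-u\rangle
=\tfrac\beta2\big(\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2\big).
\end{align*}
Adding them and using \eqref{eq:good},
\[
\LD(w^+)-\LD(u)\le\tfrac\beta2\|w-u\|^2-\tfrac\beta2\|w^+-u\|^2+\chi\|w^+-u\| .
\]
The last two terms sum to at most $\frac{\chi^2}{2\beta}$. Taking $u=(1-\theta)w+\theta w^*$ and using convexity gives the first claim. Taking $u=w^*$ makes the left side non-negative, so $R_t(R_t-2\chi/\beta)\le R_{t-1}^2$, which gives the second.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sc}}]
Work on the event \eqref{eq:good}. Strong convexity at $w^*$ gives $R_{t-1}^2\le2r_{t-1}/\alpha$, and at $w^0$ it gives $r_0\le\|\nabla\LD(w^0)\|^2/(2\alpha)\le dv/(2\alpha)$. Lemma~\ref{lem:descent} with $\theta=\frac\alpha{2\beta}$ yields $r_t\le(1-\frac\alpha{4\beta})r_{t-1}+\frac{\chi^2}{2\beta}$. Hence
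\[
r_T\le e^{-\alpha T/(4\beta)}r_0+\frac{2\chi^2}\alpha\le\frac{dv}{2\alpha n}+\frac{2\chi^2}\alpha=O\Big(\frac{TA}\alpha\Big).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:cvx}}]
Work on the event \eqref{eq:good}. By Lemma~\ref{lem:descent}, $R_t\le\bar R:=R+2T\chi/\beta$ for all $t\le T$. Take $\theta=\frac2{t+1}$ in the same lemma and multiply by $t(t+1)$:
\[
t(t+1)r_t\le(t-1)t\,r_{t-1}+2\beta\bar R^2+T(T+1)\frac{\chi^2}{2\beta}.
\]
Summing over $t\in[T]$ and dividing by $T(T+1)$,
\[
r_T\le\frac{2\beta\bar R^2}T+\frac{T\chi^2}{2\beta}\le\frac{4\beta R^2}T+\frac{17T\chi^2}\beta=O\Big(\frac{\beta R^2}T+\frac{T^2A}\beta\Big).
\]
Substituting the stated $T$ gives the second bound. If $n\ge d^2\lambda/\rho$, then $A\le v$ and so $A\le v^{2/3}A^{1/3}$, which gives the last.
\end{proof}

\end{document}
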